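# A Competitive Dispatching Approach for Multi-Period Last-Mile Ride-Sharing with an Augmented Fleet

Claude

*Autonomous unpublished manuscript*

## Abstract

A last-mile service must decide which passengers to send out together before it knows who will arrive next. We study how close an online policy can come to the least total journey time achievable in hindsight by $K$ vehicles with $Q$ seats each. Arrivals are arbitrary, travel times form a symmetric metric, and every request must be served. Our main result is a randomized request selection policy that calls a static routing algorithm as a black box. Suppose that this algorithm is $\alpha$-approximate and that the fleet is augmented, in number or in speed, by a factor $\alpha(1+\epsilon)$ with $0<\epsilon\le1$. The expected mean journey time is then at most $Q\cdot2^{O(1/\epsilon)}$ times the hindsight optimum, plus $O(R/\epsilon)$, where $R$ is the distance to the farthest destination. For $Q\ge3$ and small $\epsilon$, we prove that every online policy with augmentation $1+\epsilon$ has ratio $Q\cdot2^{\Omega(1/\epsilon)}$, even if it knows the demand distribution and is allowed any additive term depending on $R$. We also show that augmentation $O(\log Q)$ gives ratio $O(\log Q)$, with additive term $O(R)$, in polynomial time.

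## 1 Introduction

Rail systems bring large numbers of commuters to within a short distance of their homes. Shared vehicles based at the station can cover the remainder, provided that they are dispatched well. An operator who sends vehicles out immediately wastes seats and may overload the fleet. An operator who waits for good groups keeps passengers standing at the station.

Agussurja et al. (2018) organize this problem into two levels. The upper level selects the requests to serve now, and the lower level routes them. They approximate the upper level by an aggregated Markov decision process (MDP) and study convergence within that approximation. To judge the resulting policy, they compare its total journey time numerically with that of a schedule that knows all demands in advance. They identify two limitations: the computation is exponential in the number of zones, and the formulation assumes stationary demand.

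This leaves a basic question unanswered. Given a good lower-level router, is there an upper-level policy whose journey time is provably comparable to the hindsight optimum? We answer it for arbitrary demand sequences, using resource augmentation (Kalyanasundaram and Pruhs 2000). The benchmark has $K$ vehicles of unit speed. The policy has a fleet of *power* $S$, defined as its number of vehicles times their speed.

Write $\mathrm{ALG}$ and $\mathrm{OPT}$ for the two total journey times on $n$ requests. All results assume symmetric metric travel times and that no request is dropped. Our contributions are as follows.

- **An online policy (Theorem 1).** Given an $\alpha$-approximate router and $S\ge\alpha(1+\epsilon)K$, a randomized policy achieves
$$\mathbf E[\mathrm{ALG}]\le Q\cdot2^{O(1/\epsilon)}\,\mathrm{OPT}+O(nR/\epsilon)$$
on every fixed demand sequence. It uses no demand model and calls the router polynomially often. The ratio is independent of the network, the fleet size and the horizon.

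- **A matching lower bound (Theorem 3).** For $Q\ge3$, small $\epsilon$ and $S\le(1+\epsilon)K$, every online policy has ratio $Q\cdot2^{\Omega(1/\epsilon)}$, even on planar networks. With exact routing, and with an additive term per passenger allowed, the optimal ratio at $S=(1+\epsilon)K$ is therefore $Q\cdot2^{\Theta(1/\epsilon)}$.

- **A trade-off for large vehicles (Theorem 2).** For every integer $L\ge1$, power $O(LK)$ suffices for ratio $O(LQ^{2/L})$ and additive term $O(nR)$, in polynomial time.

We also show that the additive term cannot be omitted, and that the factor $\alpha$ reflects the hardness of static routing. Constants are not optimized.

## 2 Literature Review

Our work lies between stochastic vehicle dispatching and online routing. We review both and then identify the techniques that we borrow.

Minkoff (1993) models delivery dispatching as an MDP, and Agussurja et al. (2018) develop this approach for ride-sharing with explicit routing. Bertsimas and van Ryzin (1993) give constant-factor heavy-traffic guarantees for capacitated vehicles with stationary random demand in the plane. Wang and Odoni (2016) derive queueing approximations for last-mile systems. Our guarantee needs extra fleet power, but it holds for each demand sequence and hence for time-dependent and correlated demand.

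In online routing, journey time is called flow time. Constant ratios are known for total *completion* time (e.g., Bienkowski et al. 2021), but that objective is measured from time zero and gives no ratio for flow time. Hauptmeier et al. (2000) bound flow times under a restriction on the load. Simroth and Souza (2007) study total flow time for one server, with bounds that depend on the graph. Models that add a service cost to a delay cost (Azar and Touitou 2019, Mari et al. 2024) treat service as instantaneous, so their fleets never become congested. Broadcast scheduling corresponds to one uncapacitated vehicle on a star. There, speed $1+\epsilon$ gives a ratio polynomial in $1/\epsilon$ (Im and Moseley 2012, Bansal et al. 2014).

The closest work is by Guo et al. (2021), who study the same single-hub model for *maximum* flow time. They prove that the optimal ratio at speed $1+\epsilon$ is $\Theta(1/\epsilon)$, and they obtain polynomial time at speed $\alpha+\epsilon$. Their algorithm batches all requests over intervals proportional to the optimal maximum flow time. Total flow time offers no such common time scale. To our knowledge, no network-independent guarantee was known for it at augmentation $1+\epsilon$. Our results show that its dependence on $1/\epsilon$ is exponentially worse.

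Several of our ingredients have precedents. Adamaszek et al. (2010) decompose static routing instances into distance rings. Exponential radii appear in metric decompositions (Bartal 1996), and exponential timers in matching with delays (Emek et al. 2016). We prioritize work roughly by density (Becchetti et al. 2006) and let a preemptive single-server schedule guide a nonpreemptive one (Phillips et al. 1998). Our lower bound follows Guo et al. (2021) in repeating a hidden binary choice until the errors overload the fleet. The new elements are the adaptive distance cuts, the backlog-driven clock and its analysis, and a construction in which one hidden choice governs exponentially many passengers.

## 3 Two-Level Planning Framework

We illustrate the problem in Section 3.1, formulate it in Section 3.2, and collect routing estimates in Section 3.3.

### 3.1 Motivating Example

Suppose that a planner commits the fleet to a large batch of distant requests, and a crowd bound for very close destinations then arrives. The crowd waits for the whole batch, although it could be cleared almost at once. Short rides therefore need priority.

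A fixed boundary between short and long rides also fails. Consider the cycle hub–$x$–$z$–$y$–hub with unit edges and $Q=3$. Every four time units, one request arrives for each of $x$, $y$ and $z$. One vehicle keeps up by driving around the cycle. A planner who separates requests at distance $1.5$ drives twice as far, and any fleet of power below two falls steadily behind. The boundaries must adapt to the demand.

### 3.2 Online Formulation

**Requests and Trips.** Request $j$ arrives at the hub at time $a_j\ge0$. Its destination is at distance $r_j>0$ from the hub, called its *radius*, and $R=\max_jr_j$. Periodic batch arrivals are a special case. A *trip* takes at most $Q$ waiting requests to their destinations and returns. Its passengers and route are fixed at departure. A request's journey time runs from arrival to drop-off.

**Benchmark.** $\mathrm{OPT}$ is the least total journey time for $K$ unit-speed vehicles that know all requests. The online policy has $K'$ vehicles with a common speed of at least one, and total power $S$. All vehicles start at the hub. The demand does not depend on the policy's random choices.

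Unlike Agussurja et al. (2018), we do not require a request to be scheduled within two periods. That limit is incompatible with our guarantee when $Q\ge3$. If one request per unit period arrives for a destination at distance $QK/2$, then $K$ full vehicles keep up, whereas trips of two passengers need power $QK/2$.

**Lower-Level Problem.** Let $C(A)$ be the least total length of trips serving a set $A$, ignoring arrival times. The function $C$ is monotone and subadditive, and
$$\frac2Q\sum_{j\in A}r_j\le C(A)\le2\sum_{j\in A}r_j .$$
An *$\alpha$-approximate router* returns trips of total length at most $\alpha C(A)$. Let $\tau(A)\le C(A)$ be the weight of a minimum spanning tree on $A$ and the hub. Tour partitioning finds, in polynomial time, trips of total length at most $2\tau(A)+\frac2Q\sum_{j\in A}r_j$ (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1990). We may therefore assume that $\alpha\le3$.

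### 3.3 Routing Estimates

Fix an optimal hindsight schedule. Let $d_j$ be the drop-off time of $j$ in that schedule, plus $r_j$. We call $j$ *open* during $[a_j,d_j]$. Since each journey takes at least $r_j$,
$$\sum_jr_j\le\mathrm{OPT},\qquad\sum_j(d_j-a_j)\le2\,\mathrm{OPT}.\tag{1}$$

**Proposition 1** *For $u\le t$, the requests with $u\le a_j$ and $d_j\le t$ can be partitioned into trips of total length at most $K(t-u)$, each a subset of one optimal trip.*

**Proof.** Delete all other passengers from each optimal trip. If any remain, the trip starts no earlier than $u$. It ends no later than before, and by time $d_j\le t$, where $j$ is its last remaining passenger. The $K$ vehicles thus complete all these trips within $[u,t]$. $\square$

We call these the *reference trips* of $[u,t]$.

Parametrize a trip $T$ by length and interpolate the radius linearly along each leg. For an interval $I$ of radii, let $X_T(I)$ be the length of the part of $T$ with radius in $I$, and let $T[I]$ be its passengers with radius in $I$. *Ring $i$* is the interval $\mathcal R_i=[e^i,e^{i+1})$.

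**Proposition 2** *Let $T$ be a trip of length $|T|$.*

*(a) $\sum_iC(T[\mathcal R_i])\le5|T|$.*

*(b) If $0<x<y$ and $\xi$ is exponential with mean one, then $\mathbf E\,C\big(T[(xe^{\xi},ye^{-\xi})]\big)\le X_T([x,y))$. The interval is empty when its endpoints are reversed.*

*(c) If all radii are at most $r$ and $m\ge1$, then $T$ can be split into trips of length at most $(m+2)r$ each and at most $(1+2/m)|T|$ in total.*

**Proof.** Let $\nu(\rho)$ count the crossings of radius $\rho$. The radius is 1-Lipschitz along $T$, so $\int_I\nu\le X_T(I)$. If $0<x<y$ are not passenger radii, then
$$C(T[(x,y)])\le X_T((x,y))+x\nu(x)+y\nu(y).\tag{2}$$
To see this, make a trip from each maximal segment with radius in $(x,y)$. The radius of its first passenger is at most the radius at the segment's start plus the length preceding that passenger. The same holds at the other end.

(a) Apply (2) to $(e^{i-\xi},e^{i+1+\xi})$ with $\xi$ uniform on $(0,1)$. Taking expectations gives
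$$C(T[\mathcal R_i])\le X_T(\mathcal R_i)+2X_T(\mathcal R_{i-1})+2X_T(\mathcal R_{i+1}).$$
Sum over $i$.

(b) A radius $\rho\in[x,y)$ lies outside the random interval with probability $\pi(\rho)=\max(x/\rho,\rho/y)$. The first term of (2) therefore has mean $\int_{[x,y)}(1-\pi)\,dX_T$. The two boundary terms, counted only when the interval is nonempty, have mean
$$\int_x^{\sqrt{xy}}\frac x\rho\,\nu(\rho)\,d\rho+\int_{\sqrt{xy}}^y\frac\rho y\,\nu(\rho)\,d\rho\le\int_{[x,y)}\pi\,dX_T .$$

(c) Cut the trip after every $mr$ units of length. Each cut adds at most $2r$. $\square$

## 4 Solution Approach

Our policy has three components.

1. *Pools at geometric scales.* Requests are grouped by the vehicle time they may consume. A request can be deferred to the next pool, so the boundaries between groups can move.

2. *A virtual server.* Selected trips are ordered by one preemptive server of rate $S$ that favors small scales.

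3. *A backlog-driven clock.* Pools are emptied at random times. The clock slows down as the backlog grows, so more requests are grouped when wasted driving would delay more people.

### 4.1 Pools, Passes and the Clock

A *selection rule* specifies a base $\beta\ge4$, scales $b_\ell=\beta^\ell$ for integer *levels* $\ell$, an entry pool for each request, and a deterministic procedure Step$(\ell)$. This procedure *examines* all requests in pool $\ell$, *selects* some, and *defers* the rest to pool $\ell+1$. It routes the selected requests and creates jobs of level $\ell$. A job is either a trip, with size at least its length, or a dummy that occupies only the virtual server. A step on an empty pool creates nothing.

A *pass* executes the steps in increasing order up to some level. Let $V_\ell$ be the unfinished virtual work of level $\ell$, and put
$$N=\sum_i\frac{V_i}{b_i},\qquad M_\ell=\sum_i\frac{V_i}{\max(b_i,b_\ell)} .$$
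At time $t$, imagine a *trial pass* through all levels on a copy of the state. Let $w_\ell(t)$ be the work created by its step $\ell$, and let $G_\ell(t)$ be the value of $b_\ell(1+M_\ell)$ just after that step. Since a pass only adds work, $G_\ell(t)$ is nondecreasing in $\ell$.

The clock is a unit-intensity Poisson process of points $(t,z)\in(0,\infty)^2$.

**Algorithm 1** Dispatch

```
1: Parameters: a selection rule, η > 0
2: when a request arrives, put it in its entry pool
3: at each clock point (t, z), compute all G_ℓ(t), then execute Step(ℓ)
       in increasing order for all ℓ with z ≤ S / (η G_ℓ(t))
4: run the virtual server at rate S, preemptively, on the oldest job
       of the lowest nonempty level
5: when it first starts a trip, append that trip to the departure line
6: whenever a vehicle is idle, send it on the first trip in the line
```

For the analysis, fix a level below all entry pools and ignore the levels beneath it, where nothing happens. There are then finitely many steps in any bounded time interval. Almost surely, none coincides with an arrival, an optimal departure or a time $d_j$.

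An executed step $\sigma$ has a level $\ell_\sigma$ and a scale $b_\sigma$. Let $w_\sigma$ be the work it creates, and $M_\sigma$ the value of $M_{\ell_\sigma}$ just after it. Note that $w_\sigma\le b_\sigma M_\sigma$. Let $p_\sigma$ be the number of *open* requests it examines. The policy does not know $p_\sigma$.

After a step of level $\ell$, all pools up to $\ell$ are empty. For a reference trip $T$, let $\sigma(T,\ell)$ be the first step of level $\ell$ after the departure of the optimal trip containing $T$. We obtain the following fact.

> **(F)** A request examined at level $\ell$ arrived after the preceding step of level $\ell$. If it belongs to $T$ and is not open when examined, the examining step is $\sigma(T,\ell)$.

### 4.2 Backlog Analysis

A *window* consists of all steps from a given step, at time $u$, through a time $t\ge u$. Given a level $k$, we consider only its steps of level at most $k$. Such a step is *inner* if it is not the first of its level in the window. It is *recent* if every request it examines arrived after $u$.

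The *feeders* of a step of level $\ell$ are the steps of level $\ell-1$ since the preceding step of level $\ell$. Each step feeds at most one other. By (F), inner steps are recent. Their feeders are recent too, because the pass containing the preceding step of level $\ell$ also contained a step of level $\ell-1$.

We require two properties of a rule, with parameters $\lambda,\kappa,\Lambda$ and $\delta>0$.

- **(R1)** Each request $j$ is selected within $\lambda$ examinations, at a scale of at most $2\beta r_j$. Each trip of level $\ell$ has job size at least $b_\ell/\kappa$ per passenger.

- **(R2)** For every window and every $k$,
$$\sum_{\sigma\text{ inner}}w_\sigma\le(1-\delta)S(t-u)+\Lambda\sum_{\sigma\text{ in the window},\ \ell_\sigma\le k}p_\sigma b_\sigma .$$

Let $W$ be the total time that requests spend in pools, and define
$$B=\int_0^\infty N\,dt,\qquad P=\sum_\sigma p_\sigma b_\sigma M_\sigma,\qquad Z=\sum_\sigma\frac{w_\sigma^2}{b_\sigma}.$$
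For both rules below, the total work is bounded by a constant depending only on the instance and the rule. Hence so is $B$. We first reduce journey times to $W$ and $B$.

**Proposition 3** *Assume (R1). Let $D_\ell$ bound the length of trips of level $\ell$, and let $D=\max_\ell D_\ell$ and $D'=\sum_\ell D_\ell$. Then*
$$\mathrm{ALG}\le W+\kappa B+n(2D+D'/S).$$

**Proof.** At most $\kappa N$ selected requests have not yet reached the departure line. Their total time in this state is at most $\kappa B$.

At most one job per level is started but unfinished. The trips joining the line during $[u,t]$ thus have total length at most $S(t-u)+D'$. Suppose that a trip joins at $t$ and departs at $t'>t$. Let $u\le t$ be the beginning of the current period in which the line is nonempty. All vehicles drive throughout $[u,t')$, so
$$S(t'-u)\le K'D+S(t-u)+D'.$$
Hence $t'-t\le D+D'/S$. The ride takes at most another $D$. $\square$

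The next proposition turns the window condition into a bound on the backlog.

**Proposition 4** *Under (R2), almost surely,*
$$\sum_\sigma w_\sigma M_\sigma\le2SB,\tag{3}$$
$$\delta SB\le2\Lambda P+4Z.\tag{4}$$

**Proof.** Let $U_k=\sum_{\ell\le k}V_\ell$, and let $U_k(\sigma)$ be its value just after $\sigma$. With $\omega_k=1/b_k-1/b_{k+1}$, we have $N=\sum_k\omega_kU_k$ and $M_\ell=\sum_{k\ge\ell}\omega_kU_k$. Between steps, $U_k$ falls at rate $S$ whenever it is positive.

A step of level at most $k$ raises $U_k^2$ by at least $w_\sigma U_k(\sigma)$. The total decrease of $U_k^2$ is $2S\int U_k\,dt$. Multiplying by $\omega_k$ and summing gives (3).

For (4), fix $k$ and $y>0$. Consider a maximal stretch on which $U_k>y$ and during which $U_k$ exceeds $2y$. Take the window from the step that begins this stretch, at time $u$, to the last time $t$ in the stretch with $U_k\ge2y$. Its steps of level at most $k$ create at least $S(t-u)+y$ work. By (R2),
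$$\delta S(t-u)\le\Lambda\sum p_\sigma b_\sigma+\sum_{\sigma\text{ not inner}}w_\sigma-y\le\Lambda\sum p_\sigma b_\sigma+\sum\big(w_\sigma-2^{\ell_\sigma-k-1}y\big)^+,$$
where all sums are over those steps. The second inequality holds because each level has at most one step that is not inner, and $\sum_{\ell\le k}2^{\ell-k-1}\le1$.

Different stretches give disjoint windows, and $U_k(\sigma)>y$ within them. Therefore
$$\delta S\,\big|\{t:U_k(t)>2y\}\big|\le\sum_{\sigma:\ \ell_\sigma\le k}\Big[\Lambda p_\sigma b_\sigma\mathbf 1\{U_k(\sigma)>y\}+\big(w_\sigma-2^{\ell_\sigma-k-1}y\big)^+\Big].$$
Integrating over $y$ gives
$$\frac{\delta S}2\int U_k\,dt\le\sum_{\sigma:\ \ell_\sigma\le k}\Big[\Lambda p_\sigma b_\sigma U_k(\sigma)+2^{k-\ell_\sigma}w_\sigma^2\Big].$$
Multiply by $\omega_k$ and sum. Since $\beta\ge4$, we have $\sum_{k\ge\ell}\omega_k2^{k-\ell}\le2/b_\ell$, and (4) follows. $\square$

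We now use the clock. Step $\ell$ is executed at rate $S/(\eta G_\ell(t))$. Let $\phi_\ell(t)\ge0$ be determined by the input and the clock points before $t$, and write $\phi_\sigma$ for its value at the level and time of $\sigma$. The compensation formula for Poisson processes gives
$$\mathbf E\sum_\sigma\phi_\sigma b_\sigma(1+M_\sigma)=\frac S\eta\,\mathbf E\int_0^\infty\sum_\ell\phi_\ell(t)\,dt.\tag{5}$$

**Proposition 5** *Under (R1) and (R2),*
$$\mathbf EP\le\frac{2\lambda S}\eta\,\mathrm{OPT},\qquad\mathbf EW\le2\eta\kappa\,\mathbf EB+2\eta\beta\,\mathrm{OPT}.$$

**Proof.** First let $\phi_\ell(t)$ count the open requests examined in trial step $\ell$. The sum over levels is at most $\lambda$ times the number of open requests. Apply (5) and (1).

Next let $\phi_\ell(t)$ count the requests selected in trial step $\ell$. The sum over levels is the number of requests in pools. By (R1), $\phi_\sigma b_\sigma\le\kappa w_\sigma$ and $\sum_\sigma\phi_\sigma b_\sigma\le2\beta\sum_jr_j$. Apply (5), (3), (1) and $S\ge1$. $\square$

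To bound $Z$, we will use an elementary fact. Suppose that $x,y\ge0$, $c>0$, $f\ge0$, and $x\le f(u)+c(t-u)+y$ for all $u\le t$. Then $\int_{-\infty}^tf\ge((x-y)^+)^2/(2c)$, and so
$$x^2\le2c\int_{-\infty}^tf(u)\,du+2xy.\tag{6}$$
For a set $A$ of requests, $A_u$ denotes those that arrived before $u$.

### 4.3 Selection by Distance

Let $0<\epsilon\le1$, $m=\lceil600/\epsilon\rceil$ and $\beta=e^{3m}$. *Band $\ell$* is the interval $[b_\ell,b_{\ell+1})$, which consists of $3m$ rings. A request enters the pool of its band. Let $\widehat C$ be the length returned by the router, and let $\mathrm{gap}(i,h)$ be the distance from $h$ to the interval $[i,i+1]$.

**Algorithm 2** Step$(\ell)$ by distance

```
1: F ← the requests in pool ℓ whose radius lies in band ℓ
2: for each integer h with 3mℓ + m ≤ h < 3mℓ + 2m do
3:     g(h) ← Σ_i exp(−gap(i, h)) · Ĉ(requests of F in ring i)
4: let h be the smallest minimizer of g
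5: defer the requests of F with radius at least e^h
6: select all other requests in pool ℓ and route them with the router
7: split the trips by Proposition 2(c); each job has the size of its trip's length
```

Each trip is split using its own largest radius. For a step $\sigma$, write $F_\sigma$ for $F$, $A_\sigma$ for the selected set, and $g_\sigma$ for the minimum of $g$. We call $e^h$ its *cut*. Since $\sum_he^{-\mathrm{gap}(i,h)}<4$ and $\alpha\le3$, averaging over $h$ gives
$$g_\sigma\le\frac{12}m\sum_iC(F_\sigma[\mathcal R_i]).\tag{7}$$
Moreover,
$$C(A_\sigma)\le w_\sigma\le\alpha(1+2/m)\,C(A_\sigma)\le4\,C(A_\sigma).\tag{8}$$

**Proposition 6** *If $S\ge\alpha(1+\epsilon)K$, this rule satisfies (R1) and (R2) with $\lambda=2$, $\kappa=Q\beta$, $\Lambda=7\beta$ and $\delta=\epsilon/4$.*

**Proof.** A request selected at level $\ell$ lies in band $\ell-1$ or $\ell$. This gives (R1).

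For (R2), fix a window, a level $k$, and the reference trips of $[u,t]$. Call a request *premature* if it is open when examined by some step of level at most $k$ in the window. The total radius $\Pi$ of these requests satisfies $\Pi\le\beta\sum p_\sigma b_\sigma$, summed over those steps. Every other request examined by a recent step belongs to a reference trip.

Let $\rho(T,\ell)$ be the cut of $\sigma(T,\ell)$, and set
$$I(T,\ell)=[\rho(T,\ell-1),\rho(T,\ell)).$$
For fixed $T$, these intervals are disjoint. Suppose that an inner step $\sigma$ of level $\ell$ selects a request $j\in T$ that is not premature. By (F), $\sigma=\sigma(T,\ell)$. If $j$ lies in band $\ell-1$, then (F) also shows that the feeder that deferred it is $\sigma(T,\ell-1)$. In either case, $r_j\in I(T,\ell)$.

Draw an exponential $\xi$ with mean one, and shrink each $I(T,\ell)$ as in Proposition 2(b). If $\xi<m$, we cover $A_\sigma$ in three parts.

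1. Serve premature requests individually.

2. For each $T$ with $\sigma(T,\ell)=\sigma$, serve its passengers in the shrunken interval.

3. For each remaining request, $\ln r_j$ is within $\xi$ of the logarithm $h$ of an endpoint of its interval. Cuts lie in the middle third of their bands, so $j$ is in the same band as that endpoint. Hence $j\in F_{\sigma'}$, where the step $\sigma'$ that made this cut is $\sigma$ or one of its feeders. For each such $\sigma'$, serve separately every ring of $F_{\sigma'}$ whose gap from its cut is at most $\xi$.

A ring is used with probability at most $e^{-\mathrm{gap}(i,h)}$. The expected cost of the third part is therefore at most $g_{\sigma'}$ for each $\sigma'$. The event $\xi<m$ has probability $1-e^{-m}$, so Proposition 2(b) gives
$$(1-e^{-m})\,C(A_\sigma)\le2\sum_{j\in A_\sigma\text{ premature}}r_j+\sum_{T:\ \sigma(T,\ell)=\sigma}X_T(I(T,\ell))+g_\sigma+\sum_{\sigma'\text{ feeds }\sigma}g_{\sigma'}.$$

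Sum over inner steps. The $X_T$ terms total at most $K(t-u)$. Only recent steps contribute $g$ terms, and each contributes at most twice. By (7), (F) and Proposition 2(a),
$$\sum_{\sigma\text{ recent}}g_\sigma\le\frac{12}m\big(5K(t-u)+2\Pi\big).$$
Together with (8), this yields
$$\sum_{\sigma\text{ inner}}w_\sigma\le\frac{\alpha(1+2/m)}{1-e^{-m}}\Big[\Big(1+\frac{120}m\Big)K(t-u)+\Big(2+\frac{48}m\Big)\Pi\Big]\le\alpha\Big(1+\frac\epsilon4\Big)K(t-u)+7\Pi .$$
Finally, $\alpha(1+\epsilon/4)K\le(1-\epsilon/4)S$. $\square$

### 4.4 Performance and Runtime Analysis

**Theorem 1** *Let $0<\epsilon\le1$ and $S\ge\alpha(1+\epsilon)K$. Algorithms 1 and 2, with an $\alpha$-approximate router and $\eta=\epsilon/(4096\beta)$, satisfy*
$$\mathbf E[\mathrm{ALG}]\le Q\cdot2^{O(1/\epsilon)}\,\mathrm{OPT}+O(nR/\epsilon)$$
*on every instance of Section 3.2. The implied constants are absolute.*

**Proof.** We first bound $Z$. Let a step $\sigma$ of level $\ell$ select $A$ at time $t$. Each member of $A$ arrived before $u$, or is open at $t$, or is covered by Proposition 1. Thus, for every $u\le t$,
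$$C(A)\le C(A_u)+K(t-u)+2\beta b_\sigma p_\sigma .$$
Using (6), (8) and $C(A)\le b_\sigma M_\sigma$, we get
$$\frac{w_\sigma^2}{b_\sigma}\le\frac{32K}{b_\sigma}\int_{-\infty}^tC(A_u)\,du+64\beta\,p_\sigma b_\sigma M_\sigma .$$

By (F), $A_u$ is empty before the preceding step of level $\ell$. The integrals for different steps of this level therefore have disjoint supports. The trial pass at time $u$ selects all of $A_u$ at levels $\ell-1$, $\ell$ and $\ell+1$, so
$$C(A_u)\le w_{\ell-1}(u)+w_\ell(u)+w_{\ell+1}(u).$$
Summing over steps gives
$$Z\le64\beta K\int_0^\infty\sum_\ell\frac{w_\ell(u)}{b_\ell}\,du+64\beta P .$$

By (8) and (1), $\sum_\sigma w_\sigma\le8\,\mathrm{OPT}$. Apply (5) with $\phi_\ell=w_\ell/b_\ell$, and then (3). The last integral has mean at most $\eta(8\,\mathrm{OPT}+2\,\mathbf EB)$. Substituting into (4), with $K\le S$,
$$\delta S\,\mathbf EB\le270\beta\,\mathbf EP+256\beta\eta S\,(8\,\mathrm{OPT}+2\,\mathbf EB).$$
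Our choice of $\eta$ makes $512\beta\eta=\delta/2$. Proposition 5 now gives $\mathbf EB=O(\beta^2/\epsilon^2)\,\mathrm{OPT}$, and hence
$$\mathbf E[W+\kappa B]=O(Q\beta^3/\epsilon^2)\,\mathrm{OPT}.$$

Trips of level $\ell$ have length at most $(m+2)\min(R,b_{\ell+1})$, and there are none if $b_{\ell-1}>R$. Thus $D$ and $D'$ are $O(mR)$. Proposition 3 and $\beta=2^{O(1/\epsilon)}$ complete the proof. $\square$

The pools change only at arrivals and at the at most $\lambda n$ steps that examine a request. Between these events, the trial selections stay fixed and each $G_\ell$ is piecewise linear. The next pass that affects a request can therefore be sampled directly. For fixed $\epsilon$, the policy uses polynomially many router calls and elementary real operations.

**Corollary 1** *In the Euclidean plane, for fixed $Q$ and $\epsilon$, the bound of Theorem 1 is attained in polynomial time with $\lceil(1+\epsilon)K\rceil$ unit-speed vehicles.*

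**Proof.** For fixed $Q$, Haimovich and Rinnooy Kan (1985) give a polynomial-time $(1+\epsilon/3)$-approximate router in the plane. Apply Theorem 1 with $\epsilon/3$. $\square$

### 4.5 Selection by Price for Large Vehicles

Distance determines a passenger's share of vehicle time only up to a factor $Q$. With a larger fleet, we can estimate this share more finely by offering each request a sequence of increasing prices.

**Theorem 2** *Let $L\ge1$ be an integer and $S\ge480(L+3)K$. A randomized polynomial-time policy satisfies*
$$\mathbf E[\mathrm{ALG}]\le O(LQ^{2/L})\,\mathrm{OPT}+O(nR)$$
*on every instance of Section 3.2.*

**Proof.** *The rule.* Let $\beta=\max(4,Q^{1/L})$ and $\theta=1/128$. Request $j$ enters the pool with $b_\ell\le2r_j/Q<b_{\ell+1}$. If pool $\ell$ contains the set $H$, define
$$f(H)=\min_{A\subseteq H}\big\{C(A)+b_\ell|H\setminus A|\big\}.$$

The step defers all requests whose entry pool is $\ell$. On the others, it solves a prize-collecting Steiner tree problem rooted at the hub, with penalties $b_\ell-2r_j/Q>0$. The algorithm of Goemans and Williamson (1995) minimizes tree weight plus the penalties of omitted vertices within a factor of two. Up to a nonnegative additive constant, this objective is
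$$\tau(A)+\frac2Q\sum_{j\in A}r_j+b_\ell|H\setminus A| .$$
Its minimum is at most $2f(H)$. Indeed, take a minimizer for $f$ and remove the requests with entry pool $\ell$, each of which has $b_\ell\le2r_j/Q$.

Select the requests on the tree, apply tour partitioning, and split the trips by Proposition 2(c) with $m=1$. Also select, on individual trips, all remaining requests with $2r_j<b_\ell$. Create a dummy of size $b_\ell$ for each deferred request. The total $w'_\sigma$ of trip lengths and dummy sizes satisfies
$$f(H)\le w'_\sigma\le24f(H).$$
Finally, enlarge each trip's job by $\theta b_{\ell-1}$ per passenger. Call this total padding $w''_\sigma$, so that $w_\sigma=w'_\sigma+w''_\sigma$.

*The two properties.* (R1) holds with $\lambda=L+2$ and $\kappa=\beta/\theta$. For a recent step of level $\ell$ examining $H$, (F) gives
$$f(H)\le p_\sigma b_\sigma+\sum_{T:\ \sigma(T,\ell)=\sigma}C(T\cap H).$$
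Requests in any one ring are examined on at most $L+3$ levels. Proposition 2(a) therefore yields
$$\sum_{\sigma\text{ recent}}w'_\sigma\le24\Big(5(L+3)K(t-u)+\sum_{\sigma\text{ recent}}p_\sigma b_\sigma\Big).$$
Every selected request was deferred at the preceding level. The padding of an inner step is thus at most the dummy work of its feeders. Hence (R2) holds with $\delta=1/2$ and $\Lambda=48$.

*The bound on $Z$.* Let $\sigma$, of level $\ell$, examine $H$ and select $A$ at time $t$. Proposition 1 gives
$$f(H)\le b_\sigma|H_u|+K(t-u)+b_\sigma p_\sigma .$$
Apply (6), using $f(H)\le b_\sigma M_\sigma$. Summed over steps, the integrals $\int_{-\infty}^t|H_u|\,du$ total at most $\lambda W$. Since $\lambda K\le S$,
$$\sum_\sigma(w'_\sigma)^2/b_\sigma=O(SW+P).$$

Each member of $A\setminus A_u$ has generated a dummy of size $b_{\ell-1}$ since time $u$. That work has either been processed or is still in the queue, so
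$$b_{\ell-1}|A|\le b_{\ell-1}|A_u|+S(t-u)+b_\sigma M_\sigma .$$
By (6), $(w''_\sigma)^2/b_\sigma\le2S\int_{-\infty}^t|A_u|\,du+2\theta w''_\sigma M_\sigma$. By (3), these terms total at most $2SW+4\theta SB$. Consequently,
$$Z\le O(SW+P)+8\theta SB.$$

*Conclusion.* Since $32\theta=1/4$, inequality (4) gives $B\le c_1(W+P/S)$ for an absolute constant $c_1\ge1$. Take $\eta=1/(4c_1\kappa)$. Proposition 5 yields $\mathbf EB=O(L\beta)\,\mathrm{OPT}$, and so $\mathbf E[W+\kappa B]=O(L\beta^2)\,\mathrm{OPT}$.

Trips of level $\ell$ have length at most $3\min(R,b_{\ell+L+1})$, and there are none if $b_\ell>2\beta R$. Thus $D\le3R$ and $D'=O(LR)$. Proposition 3 completes the proof, since $S\ge L$. $\square$

For $Q\ge2$, taking $L=\lceil\log_2Q\rceil$ makes both the augmentation and the ratio $O(\log Q)$.

## 5 Lower Bounds

Section 5.1 shows that the ratio in Theorem 1 is optimal up to the constant in its exponent. Section 5.2 treats the routing factor and the additive term.

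### 5.1 Dependence on Seats and Augmentation

**The Gadget.** Let $Q\ge3$, and let $m\ge2$ now denote the height of a complete binary tree. Node $v$ has height $i(v)$, with leaves at height zero. Give the root multiplicity one. If $v$ has multiplicity $n_v$, its children divide $Q-n_v$ as evenly as possible. By induction, every node other than the root satisfies
$$Q/6\le\big\lfloor\lceil Q/2\rceil/2\big\rfloor\le n_v\le Q/2 .$$

Set $c_v=n_v$ at leaves, $c_v=Q2^m$ at the root, and $c_v=(Q+n_v)2^{i(v)-1}$ elsewhere. These values increase toward the root and satisfy $c_v\le Q2^{i(v)}$. Join each leaf $v$ to the hub by an edge of length $c_v/2$. Give each tree edge half the difference of its endpoints' values. Every node $v$ then has radius $c_v/2$.

A gadget of *type 0* has $n_v$ requests at each node $v$. A gadget of *type 1* has $Q-1$ additional requests at the root.

The *star* of a leaf consists of its own requests, as does the star of a type-1 root. The star of any other node consists of the $Q$ requests at that node and its children. The star of $v$ can be served by a trip of length $c_v$, going up through one child and down through the other if $v$ is not a leaf.

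In each type, the following *correct* stars partition the requests:

- In type 0, the stars of nodes with $m-i(v)$ even.
- In type 1, the root star and the stars of nodes with $m-i(v)$ odd.

Each leaf's star is thus correct in exactly one type.

**Prices and Waste.** Give a request at $v$ the price $2^{i(v)}$, except that a type-0 root request has price $(Q+1)2^{m-1}$. The star of $v$ then has total price $c_v$.

Fix shortest paths, and cut all trips at hub visits into *excursions*, discarding those that deliver nobody. The *top* of an excursion is its highest node. Its *waste* is its length minus the price of the requests it delivers.

A leaf request is *low* if the excursion delivering it has that leaf as its top. It is *wrong* if it is low and the leaf's star is incorrect, or if it is not low and the star is correct.

**Proposition 7** *In either type, any service of the gadget with total waste $\Delta$ has at most $30\Delta$ wrong requests.*

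**Proof.** An excursion with top $v$ has length at least $c_v$ and delivers only within the subtree of $v$. Suppose that it misses $\mu$ requests of the star of $v$. It then delivers at most $\mu$ requests outside the star. Each of these is cheaper than every star request by at least $2^{i(v)-2}$. Its waste is therefore at least $\mu2^{i(v)-2}$, and
$$\sum_{\text{excursions}}\mu\,2^{i(\mathrm{top})}\le4\Delta.\tag{9}$$

Let $x_v$ count the excursions with top $v$. Let $s_v$ count the excursions whose top's star contains the requests at $v$. Thus $s_v=x_v+x_{\mathrm{parent}(v)}$, except that $s_v=x_v$ at the root and at the children of a type-1 root.

For $v$ other than the root, each request at $v$ is delivered exactly once. Hence $n_v|s_v-1|$ is at most the number of misses at $v$ plus the number of out-of-star deliveries at $v$. An excursion accounts for at most $2\mu$ such events, none above its top. At the root, $s_v\ge1$, and the excursions with that top have at least $Q(s_v-1)$ misses. By (9),
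$$\sum_v2^{i(v)}|s_v-1|\le\frac6Q\cdot8\Delta+\frac{4\Delta}Q=\frac{52\Delta}Q .$$

Let $x^*_v$ indicate the correct stars, for which every $s_v$ equals one. For a leaf $v$, telescoping toward the root bounds $|x_v-x^*_v|$ by the sum of $|s_u-1|$ over $v$ and its ancestors. Node $u$ has $2^{i(u)}$ leaves in its subtree, so
$$\sum_{v\text{ leaf}}|x_v-x^*_v|\le52\Delta/Q .$$

At a leaf $v$, the number of low requests is $n_vx_v-\mu_v$, where $\mu_v$ totals the misses of excursions with top $v$. The number of wrong requests there is $|n_vx_v-\mu_v-n_vx_v^*|$. Using $n_v\le Q/2$ and (9), the total is at most $26\Delta+4\Delta$. $\square$

**Theorem 3** *Let $Q\ge3$, $K\ge1$, $0<\epsilon\le1/2880$ and $S\le(1+\epsilon)K$. Suppose that a randomized online policy satisfies $\mathbf E[\mathrm{ALG}]\le c\,\mathrm{OPT}+n\varphi(R)$ on all planar networks, for some function $\varphi$ that may depend on $Q$, $K$ and $\epsilon$. Then*
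$$c\ge\frac{Q\,2^m}{12(m+2)},\qquad\text{where } m=\Big\lfloor\frac1{720\epsilon}\Big\rfloor-2 .$$
*This remains true if the policy knows the network and the demand distribution, and the guarantee is required only in expectation over the demand.*

**Proof.** *The demand.* A *pair* consists of two gadgets, one of each type, with an independent fair coin deciding which is which. Different gadgets share only the hub, so the network is planar. The total price of a pair is
$$Y=c_{\mathrm{root}}+\sum_vc_v\le(m+2)Q2^m .$$

Fix integers $H$ and $J$. Time is divided into rounds of length $HY$. A round has a slot of length $Hc_v$ for each tree position $v$, in post-order, followed by an extra slot of length $Hc_{\mathrm{root}}$.

Each of the first $J$ rounds introduces $KH$ new pairs. At the start of slot $v$, the $n_v$ requests at position $v$ arrive in all of that round's gadgets. The additional type-1 requests arrive at the start of the extra slot $Q$ rounds later. Only then are the types revealed.

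*The hindsight schedule.* In slot $v$, serve the $KH$ correct stars at that position, taking the type-0 stars when $v$ is the root. In each extra slot, serve the type-1 root stars that have just become complete. Each vehicle makes $H$ trips per slot, so the schedule is feasible.

At any time and any height below the root, undelivered requests occupy at most two sibling positions of the current round. They number at most $2KHQm$ in total. At most $KH(2Q+1)$ root requests are undelivered. Hence
$$\mathrm{OPT}\le2KHQ(m+2)\cdot(J+Q)HY.\tag{10}$$
Also, $n=O(JH)$ and $R=Q2^{m-1}$. For fixed $H$, the assumed guarantee therefore implies $\mathbf E[\mathrm{ALG}]=O(J)$.

*The online policy.* There are $n_0\ge JKHQ2^m/3$ leaf requests. Call one *held* if it has not departed before its pair's types are revealed. Suppose that fewer than $n_0/2$ are held in expectation.

Whether a request departs before the revelation, and whether it is then low, are independent of its pair's coin. Each request that is not held is therefore wrong with probability $1/2$. By Proposition 7, the expected total waste is at least
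$$\frac{n_0}{120}\ge\frac{JKHY}{360(m+2)}\ge2\epsilon JKHY .$$
The expected total trip length is thus at least $(1+2\epsilon)JKHY$.

Every trip has length at most $2QR$. The trips departing by time $(1+\epsilon/4)JHY$ consequently have total length at most $(1+3\epsilon/2)JKHY+2QRK'$. In expectation, $\Omega(J)$ trips depart later. All requests arrive by time $(J+Q)HY$, so each such trip carries a passenger who has waited $\Omega(J)$. This gives $\mathbf E[\mathrm{ALG}]=\Omega(J^2)$, a contradiction for large $J$.

For large $J$, then, at least $n_0/2$ requests are held in expectation. Each waits at least $QHY$, so
$$\mathbf E[\mathrm{ALG}]\ge JKH^2YQ^22^m/6 .$$
Compare this with (10). Let $J\to\infty$ and then $H\to\infty$, which makes the additive term $O(JH)$ negligible. $\square$

Letting $\epsilon\to0$ shows that, for $Q\ge3$, no bounded ratio is possible without augmentation. All arrival times in the construction are integers, so the bound also applies to periodic batch arrivals.

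### 5.2 The Routing Factor and the Additive Term

The next two arguments adapt known ones: instance repetition (Guo et al. 2021) and blocking by a long job (see Epstein and van Stee 2001).

**Proposition 8** *Let $K=K'=1$, and fix the speed $S$.*

*(a) Suppose that a polynomial-time policy satisfies $\mathbf E[\mathrm{ALG}]\le c(\mathrm{OPT}+nR)$ on all metrics, with $c$ polynomial in $Q$. Then static routing has a randomized polynomial-time approximation within any fixed factor larger than $S$.*

*(b) No online policy satisfies $\mathbf E[\mathrm{ALG}]\le c\,\mathrm{OPT}$ on all instances for a constant $c$.*

**Proof.** (a) Take a static instance with $n_1\ge Q$ requests and optimum $C$. Fix a small $\gamma>0$. By trying geometrically spaced values, we may assume that we have $\bar C\in[C,(1+\gamma)C]$. Join $J$ copies at the hub, and release one every $\bar C$ time units. Then $\mathbf E[\mathrm{ALG}]\le2cJn_1\bar C$.

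With probability at least $1/2$, at most $4cn_1/\gamma$ requests are undelivered at time $(1+\gamma)J\bar C$. For $J\ge4cn_1/\gamma^2$, at least $(1-\gamma)J$ copies are then finished. They have used length at most $S(1+\gamma)J\bar C+R$, including a final return. The cheapest has been served with length at most $(1+O(\gamma))SC$.

(b) Release one request of radius one at time zero. It departs by time $2c$ with probability at least $1/2$. Some interval $[t,t+1/S)$ with $t\le2c$ therefore contains its departure with positive probability. At time $t+1/S$, release $n$ requests of radius $n^{-2}$. The policy's expected cost is $\Omega(n)$. A schedule that serves these requests first has cost $2c+O(1)$. $\square$

## 6 Conclusions

We have shown that the two-level approach to last-mile ride-sharing admits a guarantee against the hindsight optimum without any demand model. On symmetric metrics, an $\alpha$-approximate router and augmentation $\alpha(1+\epsilon)$ give ratio $Q\cdot2^{O(1/\epsilon)}$, with an additive $O(R/\epsilon)$ per passenger. For $Q\ge3$ and small $\epsilon$, both the linear dependence on $Q$ and the exponential dependence on $1/\epsilon$ are unavoidable at augmentation $1+\epsilon$.

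The constants in our analysis are too large to prescribe operating parameters. Our lower bound uses correlated, time-dependent demand and many distance scales, so better ratios may hold for independent batches, in the Euclidean plane, or for two-seat vehicles. It also remains open how much augmentation is needed for a ratio independent of $Q$.
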